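# A Phase Transition In Misspecified Generative Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabelled data can greatly reduce the number of labels needed to fit a correct generative model. We determine how much of this saving survives when the model is slightly wrong, for classifiers in which each class is an Ising model on $d$ binary features. The graphs are unknown and have degree at most $\Delta$, the couplings are at most $\beta$ in size, and neither identifiability nor separation is assumed. The answer changes abruptly at the tree uniqueness threshold. If $(\Delta-1)\tanh\beta<1$, order $\log d$ labels suffice under a level of misspecification that does not shrink with $d$, and we find the minimax rate up to one logarithmic factor. If $(\Delta-1)\tanh\beta>1$, any fixed misspecification, however small, forces every learner to use $d/\mathrm{polylog}(d)$ labels even with unlimited unlabelled data. This is essentially the supervised requirement. We also show that the saving cannot in general be obtained by reweighting the conditional and marginal likelihoods, even for naive Bayes.

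**Keywords:** semi-supervised, generative model, misspecification, label complexity, Ising model

## 1. Introduction

A generative classifier models the features $X$ as well as the label $Y$, so it can learn from samples whose labels are missing. The hope is that cheap unlabelled samples will settle nearly all of its parameters, leaving little for the labels to decide. This relies on the model, and models are rarely exact.

Let $P$ be the true distribution and $\mathcal Q$ the model, and measure the misspecification by
$$D^\star=\min_{Q\in\mathcal Q}KL(P\|Q).$$
Suppose we have $N_L$ labelled and $N_U$ unlabelled samples. Fox-Roberts and Rosten (2014) bound the limiting divergence of semi-supervised maximum likelihood by $D^\star$ divided by the labelled fraction of the data. This guarantee weakens as unlabelled samples are added. Their remedy, for unlimited unlabelled data, is to minimise
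$$-\frac{\lambda}{N_L}\sum_{i=1}^{N_L}\log Q(y_i|x_i)+KL(P_X\|Q_X) \tag{1}$$
with $\lambda=1$. This removes the asymptotic bias, but it leaves open the question behind their bound. *When $D^\star$ is small but positive, can any method still learn from far fewer labels than there are parameters?*

We answer this for sparse binary pairwise graphical models, which include naive Bayes, Markov chain and lattice classifiers with bounded parameters. The number of labels needed for a small fixed excess error is as follows.

| | $(\Delta-1)\tanh\beta<1$ | $(\Delta-1)\tanh\beta>1$ |
|---|---|---|
| No unlabelled data | $d^{1+o(1)}$ | $d^{1+o(1)}$ |
| Unlimited unlabelled data, correct model | $\Theta(\log d)$ | $\Theta(\log d)$ |
| Unlimited unlabelled data, $D^\star\le\delta$ for small fixed $\delta>0$ | $\Theta(\log d)$ | $d^{1+o(1)}$ |

The last row is our main result. The other two show that the transition is caused by misspecification. Below the threshold we prove more. For $N_L\le d$, the minimax excess error is of order
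$$\min\Big\{1,\ \sqrt{\frac{\log d}{N_L}}+\delta^{1/4}+\Big(\frac d{N_U}\Big)^{1/4}\Big\}, \tag{2}$$
up to a logarithmic factor in the last term. The price of misspecification therefore depends neither on the dimension nor on the proportion of unlabelled data.

## 2. Previous Work

Castelli and Cover (1995) showed that labels have exponential value once a correct, identifiable mixture is known. Cozman et al. (2003) and Yang and Priebe (2011) explained how unlabelled data can harm maximum likelihood when the model is wrong. Responses include down-weighting the unlabelled samples (Nigam et al., 2000), debiasing the objective (Fox-Roberts and Rosten, 2014; Schmutz et al., 2022) and pessimistic estimation (Loog, 2016). These aim to avoid harm. They do not determine how many labels can be saved.

Dan et al. (2018) allow misspecification, and count the labels needed to match given mixture components to classes. In our setting the marginal need not determine the components. Ţifrea et al. (2023) find semi-supervised minimax rates for a correctly specified mixture of two Gaussians. The term $(d/N_U)^{1/4}$ in Equation (2) is familiar from Gaussian mixtures (Doss et al., 2023).

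Our estimator follows the general plan of Balcan and Blum (2010), in which unlabelled data produce a short list of candidates and labels choose among them. The difficulty is to prove that a short list exists.

### 2.1 Mixtures And Spin Systems

The use of conditionally independent groups of features in semi-supervised learning goes back to Blum and Mitchell (1998). Anandkumar et al. (2012) condition on separating sets to expose low rank structure in mixtures of graphical models, and we borrow this idea. Their identification results, like those of Gordon et al. (2023) for product mixtures, require non-degeneracy or separation.

The uniqueness threshold is known to govern the computational cost of approximate counting (Weitz, 2006; Sly, 2010). We use the self-avoiding walk method of the former, and the gadget of the latter as developed by Galanis et al. (2016) and Cai et al. (2016). Encoding circuits in Markov random fields is also an established technique (Bogdanov et al., 2008). Risteski and Vuong (2026) recently proved a computational transition for learning to sample Ising models. The transition proved here concerns information, and holds for learners with unlimited computing power.

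## 3. Bounds On What The Marginal Reveals

We first show that a marginal distribution, even one known only approximately, confines the parameters of each class to the vicinity of a list of polynomial size.

### 3.1 Notation And Conditions

Features, also called spins, lie in $\{\pm1\}^d$ with $d\ge3$, and there are $k\ge2$ classes. Write $x^A=\prod_{i\in A}x_i$. An Ising model is a distribution
$$F_\theta(x)\propto\exp\Big(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j\Big).$$
The $\theta_i$ are its fields, the $\theta_{ij}$ are its couplings, and the non-zero couplings form its graph. Let $\Theta$ be the set of $\theta$ with $|\theta_i|\le1$, $|\theta_{ij}|\le\beta$ and maximum degree at most $\Delta$.

**Condition 1** *The model $\mathcal Q$ consists of all $Q(x,y)=w_yQ_y(x)$, where $w$ is a probability vector and $Q_y=F_{\theta^y}$ with $\theta^y\in\Theta$.*

Classes may have different graphs, may coincide, and may have zero weight.

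**Condition 2** *We observe $N_L\ge1$ samples from an arbitrary distribution $P$ and $N_U\ge1$ samples from its marginal $P_X$, all independent. We write $N_U=\infty$ when $P_X$ is known.*

Let $\mathcal E_P(\phi)$ be the error rate of a classifier $\phi$ minus the Bayes error of $P$. We study
$$\mathcal M(N_L,N_U,\delta)=\inf_{\hat\phi}\ \sup_{P:\,D^\star\le\delta}\mathbb E\,\mathcal E_P(\hat\phi).$$
Positive constants $c,C$ depend only on $k,\Delta,\beta$ and may change between occurrences. Unmarked norms are Euclidean, and $Qf$ is the expectation of $f$ under $Q$.

#### 3.1.1 Divergences

We use the Hellinger distance $h(Q,R)=\|\sqrt Q-\sqrt R\|$, which satisfies $h^2\le KL$. The Bayes rule of $Q$ has excess error at most $\|P-Q\|_1\le2h(P,Q)$ under $P$. Factorising $Q-R$ and applying the Cauchy–Schwarz inequality gives, with $h=h(Q,R)$,
$$|Qf-Rf|\le h\big(\sqrt{Qf^2}+\sqrt{Rf^2}\big),\qquad |Qf-Rf|\le2h\sqrt{Rf^2}+h^2\|f\|_\infty. \tag{3}$$
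For any subset $z$ of the variables, the triangle inequality through the distribution $Q(z)R(\cdot|z)$ gives
$$\mathbb E_{z\sim Q}\,h\big(Q(\cdot|z),R(\cdot|z)\big)\le2h(Q,R). \tag{4}$$
We also use a published result on robust selection.

**Theorem 3 (Birgé, 2006; Baraud, 2011)** *Given a finite set $\mathcal L$ of distributions and $n$ independent samples from any $P$, there is an estimator $\hat P\in\mathcal L$ with*
$$\mathbb E\,h^2(P,\hat P)\le C\Big(\min_{Q\in\mathcal L}h^2(P,Q)+\frac{\log(2|\mathcal L|)}n\Big),$$
*where $C$ is an absolute constant.*

### 3.2 From Parameters To Distributions

The threshold enters our upper bound through the following standard consequence of correlation decay (compare Weitz, 2006; Chen et al., 2020). Put $L=1$ if $(\Delta-1)\tanh\beta<1$, and $L=d$ otherwise.

**Lemma 4** *(a) Suppose $(\Delta-1)\tanh\beta<1$. Take an Ising model with arbitrary fields and with couplings of size at most $\beta$, supported on a graph $G$ of degree at most $\Delta$. The covariance matrix of the $x^A$, where $A$ ranges over the vertices and edges of $G$, has operator norm at most $C$.*

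*(b) For every $\beta$ and all $\theta,\theta'\in\Theta$, we have $h^2(F_\theta,F_{\theta'})\le CL\|\theta-\theta'\|^2$.*

**Proof** (a) Let $K_{ij}$ be the sum of $(\tanh\beta)^{\text{length}}$ over self-avoiding walks from $i$ to $j$, with $K_{ii}=1$. The hypothesis gives $\sum_jK_{ij}\le C$.

We claim that switching the conditioned value of $x_i$ changes the probability of $x_j=1$ by at most $K_{ij}$. We use induction on the number of vertices, and may assume $i\ne j$. Conditioning on $x_i$ leaves a model on $G-i$, and the switch changes the field at each neighbour $l$ by at most $2\beta$. Make these changes one at a time. Each moves the probability of $x_l=1$ by at most $\tanh\beta$ and preserves the law given $x_l$. It therefore moves the probability of $x_j=1$ by at most $\tanh\beta\cdot K^{G-i}_{lj}$. Summing over $l$ proves the claim.

The claim persists when other spins are conditioned on, since this only deletes vertices and alters fields. Switching the spins of $A$ one at a time, and coupling those of $B$ one at a time, gives
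$$|\mathrm{Cov}(x^A,x^B)|\le2\sum_{i\in A,\,j\in B}K_{ij}.$$
This is trivial if $A$ and $B$ intersect. The covariance matrix thus has bounded absolute row sums.

(b) Along a segment with direction $v$, the vector $\sqrt{F_\theta}$ has squared speed $\frac14\mathrm{Var}(\sum_Av_Ax^A)$. Move from $\theta$ to $\theta'$ by first shrinking to zero the edges absent from $\theta'$, and then moving straight to $\theta'$. Each segment has length at most $\|\theta-\theta'\|$ and uses a single graph of degree at most $\Delta$. The variance is at most $C\|v\|^2$ when (a) applies, and is always at most $\|v\|_1^2\le Cd\|v\|^2$. ■

### 3.3 Comparing Models With Similar Marginals

Fix $Q,R\in\mathcal Q$ and a class $y$ of $Q$ with weight $w_y>0$. Let $G$ be the union of the $k$ graphs of $R$, and let $H$ be the union of all $2k$ graphs of $Q$ and $R$.

Call disjoint sets of vertices *blocks* if no edge of $H$ joins two of them, and let $z$ denote the spins outside all the blocks. Given $z$, the blocks are independent under every class of either model.

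A block is *$s$-visible at $z$* if some function of its spins has, conditionally on $z$,

- mean zero and variance at most 1 under every $R_j$, and
- mean at least $s$ and variance at most 1 under $Q_y$.

The other classes of $Q$ may hide one such discrepancy from the marginal. They cannot hide $k+1$ of them.

**Lemma 5** *Let $0<s\le1$, and let $\Omega$ be the set of $z$ at which more than $k$ blocks are $s$-visible. Then*
$$w_y\,s^2\,Q_y(\Omega)\le24\,h(Q_X,R_X).$$

**Proof** Fix $z\in\Omega$, take all expectations given $z$, and put $a=s^2Q(y|z)$. Take the witnessing functions of $k+1$ visible blocks and clip them to $[-a^{-1/2},a^{-1/2}]$, obtaining $g_0,\dots,g_k$.

Clipping moves a number $t$ by at most $t^2\sqrt a/4$, so $|R_jg_l|\le\sqrt a/4$. Clipping is also monotone. Shifting a witness down until its $Q_y$-mean equals $s$ therefore shows that
$$Q_yg_l\ge s-(1+s^2)\sqrt a/4\ge s/2.$$

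Consider the $k+1$ vectors $\big(\sqrt{Q(y'|z)}\,Q_{y'}g_l\big)_{y'\ne y}$. At most $k$ vectors in $\mathbb R^{k-1}$ can have pairwise negative inner products, so some pair $l\neq l'$ has a non-negative one. For $f=g_lg_{l'}$, independence of the blocks within each class gives
$$Q_Xf\ge a/4,\qquad R_Xf\le a/16,\qquad R_Xf^2\le1,\qquad\|f\|_\infty\le1/a.$$
Let $h_z=h(Q_X(\cdot|z),R_X(\cdot|z))$. Equation (3) yields $3a/16\le2h_z+h_z^2/a$, and hence $a\le12h_z$. Multiply by $Q_X(z)$, sum over $\Omega$, and apply Equation (4). ■

### 3.4 A Short List Of Candidates

**Theorem 6** *For every $\beta$, every $R\in\mathcal Q$ and every $\gamma\in(0,1)$, there is a non-empty set $\Lambda\subset\Theta$ with $|\Lambda|\le(d/\gamma)^C$ and the following property. If $Q\in\mathcal Q$, $\gamma\le\epsilon\le c$ and $h(Q_X,R_X)\le w_y\epsilon^2$, then $\theta^y$ is within distance $C\epsilon$ of $\Lambda$.*

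**Proof** Write $\theta=\theta^y$. For any choice of blocks, Lemma 5 gives
$$s^2Q_y(\Omega)\le24\epsilon^2. \tag{5}$$

*Step 1: edges outside $G$.* Call an edge of $Q_y$ *new* if it is not in $G$. We show that, apart from at most $C$ exceptional edges, the new couplings have total Euclidean norm at most $C\epsilon$.

Greedy colouring divides the new edges into at most $C$ induced matchings of $H$, so it suffices to treat one matching. Sort its edges by decreasing $|\theta_e|$ and deal them cyclically into $k+1$ groups. The vertex sets of these groups are blocks. Let $\tau$ be the norm of the couplings that remain after the $(4k+1)(k+1)$ largest are removed, and assume $\tau>0$. After losing its own $4k$ largest couplings, each group still has norm at least $\tau/\sqrt{k+1}$.

Fix $z$ and one group. Let $V$ and $V'$ be the vectors of first and second endpoint spins of its edges, centred under $Q_y(\cdot|z)$. Under this law the pairs $(V_e,V'_e)$ are independent. Their covariances form a diagonal matrix $D$ with $|D_{ee}|\ge c|\theta_e|$. Indeed $D_{ee}$ is $8\sinh(2\theta_e)$ divided by the square of a bounded two-spin partition function. Under each $R_j(\cdot|z)$, all entries of $V$ and $V'$ are independent.

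Let $\Pi$ project onto the orthogonal complement of the $2k$ conditional mean vectors $R_jV$ and $R_jV'$, and put $A=\Pi D\Pi$. Under each $R_j$, the statistic $V^\top AV'$ has mean zero and variance at most $\|A\|_F^2$. Under $Q_y$ it has mean $\mathrm{tr}(AD)=\|A\|_F^2$. Its variance is then at most $4\|A\|_F^2$, because the contributions of distinct unordered pairs of edges are uncorrelated.

The matrix $D-A$ has rank at most $4k$, so the Eckart–Young theorem gives $\|A\|_F\ge c\tau$. Dividing the statistic by $2\|A\|_F$ shows that all $k+1$ blocks are $\min(1,c\tau)$-visible at every $z$. Since $\epsilon$ is small, Equation (5) forces $\tau\le C\epsilon$.

Let $E$ be the set of endpoints of the exceptional edges. Call the remaining new edges *weak*.

*Step 2: fields and edges inside $G$.* Using only $R$, colour the vertices with at most $C$ colours so that vertices of equal colour are at distance at least three in $G$. Order the $G$-neighbours of each vertex. For $0\le r\le k\Delta$, let *pattern $r$* give the $r$th neighbour, if there is one, the value $-1$, and give all other neighbours the value $+1$.

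Fix a colour class $S$ and a pattern. Write $b_{il}$ for the value it gives to the neighbour $l$ of $i$, and define
$$u_i=\tanh\Big(\theta_i+\sum_{l:\,il\in G}\theta_{il}b_{il}\Big),\qquad i\in S. \tag{6}$$
Define $u^1,\dots,u^k$ in the same way from the classes of $R$. For $I\subset S$, let $\mathrm{res}(I)$ be the distance from the restriction $u_I$ to the span of $u^1_I,\dots,u^k_I$. This is non-decreasing in $I$.

We claim that, for suitable constants $m$ and $C_0$, there are no $m$ disjoint sets $I_1,\dots,I_m\subset S\setminus E$ which all have $\mathrm{res}(I_l)>C_0\epsilon$.

Suppose there are. Mark their vertices independently with probability $1/2$. Let $B_l$ consist of the marked vertices of $I_l$ that have no marked $H$-neighbour in another $I_{l'}$. The sets $B_l$ are blocks. Draw the outside spins $z$ from $Q_y$, and let $J_l\subset B_l$ consist of the vertices whose $G$-neighbours display the pattern.

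The $G$-neighbourhoods of the vertices of $S$ are disjoint and lie outside $S$. Also, every spin takes each value with probability at least $c$ given all the others. Hence any fixed set of at most $k+1$ vertices of $I_l$ lies in $J_l$ with probability at least some constant $p>0$, which does not depend on $m$ or $C_0$.

Let the columns of $M$ be a basis of the span of the $u^j_{I_l}$, and let $M'=[M,u_{I_l}]$. Write $\mathrm{Gr}(M)=\det(M^\top M)$, with value 1 if $M$ has no columns, and use subscripts to select rows. Then
$$\mathrm{Gr}(M'_{J_l})=\mathrm{res}(J_l)^2\,\mathrm{Gr}(M_{J_l})\le\mathrm{res}(J_l)^2\,\mathrm{Gr}(M).$$
On the other hand, the Cauchy–Binet formula gives
$$\mathbb E\,\mathrm{Gr}(M'_{J_l})\ge p\,\mathrm{Gr}(M')=p\,\mathrm{res}(I_l)^2\,\mathrm{Gr}(M).$$
The ratio $\mathrm{res}(J_l)^2/\mathrm{res}(I_l)^2$ therefore lies in $[0,1]$ and has mean at least $p$. So with probability at least $p/2$ we have $\mathrm{res}(J_l)\ge\sqrt{p/2}\,C_0\epsilon$.

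On this event, choose a unit vector $v$ supported on $J_l$ that is orthogonal to every $u^j$ and satisfies $\langle v,u\rangle=\mathrm{res}(J_l)$. Given $z$, the statistic $\langle v,x\rangle$ has mean zero and variance at most 1 under every $R_j$.

Under $Q_y(\cdot|z)$, the block $B_l$ is an Ising model whose only edges are weak. For small $\epsilon$, Lemma 4(a) applies to it with a small constant in place of $\beta$, so the statistic has variance at most $C$. Deleting all weak edges of $Q_y$ would make its mean exactly $\langle v,u\rangle$. This deletion moves the conditional fields and couplings by at most $C\epsilon$ in norm. The derivative of the mean along this move is a covariance, so by Lemma 4(a) the mean changes by at most $C\epsilon$.

For large $C_0$, it follows that $B_l$ is $s$-visible with $s=cC_0\epsilon$, where $c$ does not depend on $C_0$. Take $m=\lceil4k/p\rceil$. The number of visible blocks is at most $m$ and has mean at least $mp/2$, so it exceeds $k$ with probability at least $p/4$. For $\epsilon$ small enough that $s\le1$, averaging Equation (5) over the marks gives $s^2p/4\le24\epsilon^2$. This fails for large $C_0$, which proves the claim.

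*Step 3: counting.* Scan $S\setminus E$ in increasing order, closing the current run as soon as its residual exceeds $C_0\epsilon$. Fewer than $m$ runs are closed. Set aside their last vertices and the vertices of $E$. The rest of $S$ splits into at most $C$ intervals of $S$, each with residual at most $C_0\epsilon$.

Thus $u$ is within $C\epsilon$ of the subspace spanned by the coordinate vectors of the vertices set aside and the restrictions of the $u^j$ to these intervals. This subspace has dimension at most $C$, and it is one of at most $d^C$ subspaces determined by $R$. Take a $\gamma$-net of the ball of radius $\sqrt d$ in each. This gives at most $(d/\gamma)^C$ vectors, one of which is within $C\epsilon$ of $u$.

Now choose one such vector for each colour and pattern. Choose also at most $C$ exceptional edges, with values on a grid of mesh $\gamma$. There are at most $(d/\gamma)^C$ choices in all. Each choice yields a parameter vector as follows. Clip the chosen entries to $\pm\tanh(1+\Delta\beta)$ and apply $\tanh^{-1}$. Use Equation (6) to read off the couplings in $G$ from differences between patterns, and then the fields. Set the remaining non-exceptional couplings to zero.

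These operations are $C$-Lipschitz, so one choice lands within $C\epsilon$ of $\theta$. Replacing each vector by a nearest point of $\Theta$ at most doubles this distance, and defines $\Lambda$. ■

## 4. Learning Below The Threshold

Theorem 6 leads to an estimator which needs no knowledge of $D^\star$. Recall that $L=1$ below the threshold and $L=d$ otherwise.

**Theorem 7** *Under Conditions 1 and 2, there is an estimator $\hat Q\in\mathcal Q$ such that, for every $P$,*
$$\mathbb E\,h^2(P,\hat Q)\le C\left(\frac{\log(dN_L)}{N_L}+L\sqrt{D^\star+\frac{d\log(dN_U)}{N_U}}\right). \tag{7}$$
*The last fraction is read as zero when $N_U=\infty$.*

**Proof** Let $\xi$ be the quantity under the square root. We may assume $\xi\le1$. Let $Q$ attain $D^\star$.

Round all parameters towards zero to multiples of $1/(dN_U)$, and round the class weights to a grid of mesh $1/N_U$. By Lemma 4(b), this gives a finite subset of $\mathcal Q$ that approximates every member to within $C/N_U$ in $h^2$. Counting the graphs as well, its size has logarithm at most $Cd\log(dN_U)$.

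Apply Theorem 3 to the marginals of this subset, using the unlabelled data, and call the selected model $R$. If $N_U=\infty$, let $R$ minimise $h(P_X,R_X)$ over $\mathcal Q$. In either case $\eta=h(Q_X,R_X)$ satisfies $\mathbb E\eta\le C\sqrt\xi$.

Form the list $\Lambda$ of Theorem 6 with $\gamma=1/(dN_L)$. Let $\mathcal L$ consist of the models with class parameters in $\Lambda$ and weights on a grid of mesh $1/N_L$. Then $\log|\mathcal L|\le C\log(dN_L)$.

For a class with $w_y>0$, put $\epsilon_y^2=\eta/w_y+\gamma^2$. Some $\theta\in\Lambda$ satisfies $h^2(Q_y,F_\theta)\le CL\epsilon_y^2$. This follows from Theorem 6 and Lemma 4(b) if $\epsilon_y\le c$, and from $h^2\le2$ otherwise. Summing with weights $w_y$ gives
$$\min_{Q'\in\mathcal L}h^2(Q,Q')\le C(L\eta+1/N_L).$$
Select $\hat Q$ from $\mathcal L$ by Theorem 3, using the labelled data. Since $h^2(P,Q)\le D^\star\le\sqrt\xi$, taking expectations gives Equation (7). ■

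### 4.1 Optimality

The Bayes rule of $\hat Q$ attains the upper bound in Equation (2). The next theorem supplies the lower bound.

**Theorem 8** *For every $\Delta$ and $\beta$, and all sufficiently large $d$,*
$$\mathcal M(N_L,N_U,\delta)\ge c\min\left\{1,\ \sqrt{\frac{\log d}{N_L}}+\min\Big\{\sqrt{\frac d{N_L}},\Big(\delta+\frac d{N_U}\Big)^{1/4}\Big\}\right\}.$$

**Proof** Use two classes, labelled $\pm1$. For $\|b\|\le1$, let $Q^b$ have equal weights, fields $yb$ and no couplings. Then $\mathbb E[Y|x]=\tanh\langle b,x\rangle$. Relative to the uniform distribution $U$, the marginal has density
$$q_b(x)=\frac{\cosh\langle b,x\rangle}{\prod_i\cosh b_i}=\sum_{|A|\text{ even}}x^A\prod_{i\in A}\tanh b_i. \tag{8}$$
Hence $q_b\ge1/2$ and $U(q_b-1)^2\le\cosh(\|b\|^2)-1\le\|b\|^4$.

Put $P^b(x,y)=U(x)Q^b(y|x)$. Bounding $KL$ by $\chi^2$ gives
$$KL(Q^b_X\|U)\le\|b\|^4,\qquad KL(P^b\|Q^b)\le2\|b\|^4.$$
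Both $Q^b$ and $P^b$ have divergence at most $\|b\|^2/2$ from the uniform law on $(x,y)$, because $t\tanh t-\log\cosh t\le t^2/2$.

We use Fano's inequality in the following form. Suppose that $M\ge16$ admissible distributions have data laws within divergence $\frac12\log M$ of a fixed law. Suppose also that the excess errors of any classifier under any two of them sum to at least $2s$. Then $\mathcal M\ge s/4$.

For the distributions above, that sum is at least $ca$ whenever $\langle b,x\rangle$ and $\langle b',x\rangle$ have opposite signs and sizes at least $a\le1$ on a set of $U$-probability at least $c$.

First take the $d$ distributions $Q^{ae_i}$. Their marginals are uniform, and the sign condition holds with probability $1/2$. Fano's inequality applies with $a=c\min\{1,\sqrt{\log d/N_L}\}$.

Next take $b=a\sigma/\sqrt d$, where $\sigma$ ranges over at least $e^{d/8}$ sign vectors at pairwise Hamming distance at least $d/4$. These exist by the Gilbert–Varshamov bound. For two of them, write the linear forms as $Z_1+Z_2$ and $Z_1-Z_2$, with $Z_1,Z_2$ independent. Chebyshev's inequality gives $U(|Z_1|\le2a)\ge3/4$, and the central limit theorem gives $U(|Z_2|\ge3a)\ge c$. So the sign condition holds.

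The distributions $P^b$ share a marginal, and allow $a=c\min\{1,\sqrt{d/N_L},\delta^{1/4}\}$. The distributions $Q^b$ have total divergence at most $N_La^2/2+N_Ua^4$, and allow $a=c\min\{1,\sqrt{d/N_L},(d/N_U)^{1/4}\}$. The largest of the three bounds gives the result. ■

### 4.2 Reweighted Likelihoods

One might hope to obtain Equation (7) by tuning the weight in Equation (1). This is impossible even for naive Bayes, because many tiny parameters can memorise the labels while barely disturbing the marginal.

**Theorem 9** *Let $k=2$ and $\Delta=0$. There is a constant $c_0>0$ such that, if $0<\gamma\le c_0$ and $N_L\le c_0\gamma d$, some $P$ with $D^\star\le\gamma^2$ has the following property. With probability at least $1-2e^{-cd}$, every minimiser $Q$ of Equation (1), for every $\lambda\ge0$, satisfies $h(P,Q)>c_0$.*

For example, take $\gamma=d^{-1/4}$ and $N_L=\lfloor\sqrt d\rfloor$. The error in Theorem 7 tends to zero, while every weight fails, including one chosen from the data.

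**Proof** Let $P_X$ have density $1+\gamma x_2x_3$ relative to $U$, and let $\mathbb E[Y|x]=x_1/2$. Dropping the correlation between $x_2$ and $x_3$ shows that $D^\star\le\gamma^2$.

Form a matrix $M$ with one row $(yx_i)_{i\ge4}$ for each labelled sample. Its entries are independent uniform signs. With the stated probability, its $N_L$ singular values lie in $[\sqrt d/2,2\sqrt d]$ (Vershynin, 2012, Theorem 5.39). On this event, take any $Q$ with $h(P,Q)\le c_0$. We construct a model that is strictly better in both the conditional loss and the marginal divergence. The constants below do not depend on $c_0$.

Apply Equations (3) and (4) to linear functions centred under the classes of $P$. They show that the weights of $Q$ are within $Cc_0$ of $1/2$, and that its class means satisfy $\|m_y-ye_1/2\|\le Cc_0$. Let $v$ be $m_+-m_-$ with its first coordinate set to zero, and put $r=\|v\|\le Cc_0$.

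Under $Q_X$ we have $|\mathrm{Cov}(x_2,x_3)|\le r^2$ and, if $r>0$, also $\mathrm{Cov}(x_1,\langle v,x\rangle/r)\ge r/8$. Under $P_X$ these covariances are $\gamma$ and $0$. The variables involved, and their products, have bounded second moments. Equation (3) therefore gives $h(P_X,Q_X)\ge c\max(r,\gamma-r^2)$, and so
$$KL(P_X\|Q_X)\ge c(r+\gamma)^2. \tag{9}$$

The log-odds of $Q$ are affine in $x$, with bounded intercept and coefficients. The coefficients with $i\ge4$ have norm at most $Cr$. The sample average of the label times the log-odds is thus at most $\mu=C(1+r\sqrt{d/N_L})$. By convexity, the average conditional log loss is at least $\log(1+e^{-\mu})$.

Now consider $Q^b$, where $b_1=0$, $\tanh b_2=\tanh b_3=\sqrt\gamma$, and $(b_i)_{i\ge4}$ is the shortest vector that $M$ maps to $(\mu+2)\mathbf 1$. This last vector has norm $r'\le C(r+\sqrt{N_L/d})$, so $\|b\|\le1$ for small $c_0$. On every labelled sample, the label times the log-odds of $Q^b$ is at least $2\mu$. Its conditional loss is therefore smaller than that of $Q$. By Equation (8),
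$$KL(P_X\|Q^b_X)\le2U(q_b-1-\gamma x_2x_3)^2\le C(\gamma r'^2+r'^4)\le Cc_0(r^2+\gamma^2).$$
For small $c_0$, this is less than the bound in Equation (9). ■

## 5. Learning Above The Threshold

Throughout this section $(\Delta-1)\tanh\beta>1$, so $\Delta\ge3$. Theorem 6 still locates the parameters, but small parameter errors can now have large effects. We build a model with nearly $d$ equally likely states, whose preferred labels can be chosen freely with almost no effect on the marginal.

### 5.1 Components Of The Construction

Let $\pi_\pm$ be the law of independent spins with mean $\pm\rho$.

**Theorem 10 (Sly, 2010; Galanis et al., 2016; Cai et al., 2016)** *There are constants $\rho\in(0,1)$ and $C$ such that, for each $T\ge2$, some Ising model has the following properties. It has at most $T^C$ vertices, no fields, couplings of size at most $\beta$, and degree at most $\Delta$. It has $T$ terminal vertices of degree at most $\Delta-1$, whose joint law is $r\cdot(\pi_++\pi_-)/2$ for an even function $r$ with $\frac12\le r\le\frac32$.*

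This is Lemma 9 of Cai et al. (2016), with error parameter $1/2$ in their Definition 6 (arXiv numbering). We apply it to the zero-field antiferromagnet with a rational edge activity in $[e^{-2\beta},(\Delta-2)/\Delta)$, and keep the terminals on one side. Invariance under a global flip makes the two means opposite and allows equal mixture weights. We call this model a *cell*.

**Lemma 11** *There is an Ising model of bounded size, attached by one edge to each of three outside spins $x_1,x_2,x_3$, with the following properties. Its vertices have degree at most 3, and its parameters obey the bounds of $\Theta$. Summing out its spins leaves a factor proportional to $1+\kappa x_1x_2x_3$, for a constant $\kappa\in(0,1)$.*

**Proof** Let $\Gamma$ be the group of the four $s\in\{\pm1\}^3$ with $s_1s_2s_3=1$. Attach each $x_p$ to the root of a complete binary tree with four leaves, using couplings $\beta$ and no fields. Index its leaves by $\Gamma$. For each $s\in\Gamma$, add a spin $u_s$ with field $-1$, joined to leaf $s$ of tree $p$ with coupling $Js_p$ for $p=1,2,3$.

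Multiplication by $g\in\Gamma$ permutes the leaves by a tree automorphism. Multiplying $x_p$ and its tree by $g_p$, and relabelling $s$ as $gs$, therefore preserves the weight. So the resulting factor depends only on $x_1x_2x_3$.

Put $\tau=\tanh J$. The factor is proportional to
$$\mathbb E\prod_{p}\prod_{s}\big(1+\tau s_pu_s\,\mathrm{leaf}_{p,s}\big),$$
where the three trees and the four $u_s$ are independent, and $\mathbb Eu_s=\mu=-\tanh1$. After averaging over tree $p$, the part of the $p$th product that is odd in $x_p$ equals $\tau x_p\tanh^3\beta\sum_ss_pu_s+O(\tau^3)$. Since $\sum_ss_p=0$,
$$\mathbb E\prod_p\sum_ss_pu_s=\sum_s\mathbb E(u_s-\mu)^3=-8\mu(1-\mu^2)>0.$$
The coefficient of $x_1x_2x_3$ is thus positive for small $J>0$. Positivity of the factor gives $\kappa<1$. ■

Let $m=2^\ell$, let $\mathcal A=\mathbb F_2^\ell\setminus\{0\}$, and write $\chi_\omega(a)=(-1)^{\langle\omega,a\rangle}$. A sign vector $S\in\{\pm1\}^{\mathcal A}$ *satisfies the check* $\{a,a',a''\}$ if $S_aS_{a'}S_{a''}=1$.

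**Lemma 12** *There is a set of fewer than $m$ checks, linearly independent over $\mathbb F_2$, whose solutions are exactly the $m$ characters $\chi_\omega$. Each $a\in\mathcal A$ lies in at most $2\ell$ of them.*

**Proof** For $1\le j<\ell$, identify the span of the first $j$ basis vectors with $\mathbb F_{2^j}$. List it as $v_0=0$ and $v_i=\alpha^i$ for $1\le i<2^j$, where $\alpha$ is primitive. Take the checks
$$\{e_{j+1}+v_{i-1},\ e_{j+1}+v_i,\ v_{i-1}+v_i\},\qquad1\le i<2^j.$$
The differences $v_{i-1}+v_i$ are distinct for $i\ge2$, so an element occurs at most twice for each $j$. Each check introduces the new element $e_{j+1}+v_i$. The checks are therefore independent, and they determine $S$ from its values on the basis. Each triple sums to zero, so all characters are solutions. ■

### 5.2 The Lower Bound

**Theorem 13** *Suppose $(\Delta-1)\tanh\beta>1$ and $0<\delta\le1/2$. Then*
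$$\mathcal M(N_L,\infty,\delta)\ge\frac13\qquad\text{whenever}\qquad N_L\le d\Big(\frac\delta{\log d}\Big)^C.$$

**Proof** *Step 1: the marginal.* Let $t=\lceil C_0\delta^{-2}\log d\rceil$ for a large constant $C_0$. For each $a\in\mathcal A$, take a cell with $(2\ell+1)t$ terminals. For each check of Lemma 12, join its three cells by $t$ copies of the model in Lemma 11, always using fresh terminals. In each cell, call $t$ of the unused terminals *probes*.

For $m\le d$ this uses at most $mt^{C_1}$ vertices, where $C_1$ does not depend on $C_0$. Let $m$ be the largest power of two with $mt^{C_1}\le d$, and pad with isolated uniform spins. If the exponent $C$ in the statement is large enough, such an $m$ exists and
$$m\ge C_0\delta^{-2}N_L. \tag{10}$$
Call the resulting Ising model $F$. Its parameters lie in $\Theta$.

Write $x_a$ for the terminals of cell $a$. Their law under $F$ is the marginal of a law on $(x,S)$ proportional to
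$$\prod_ar(x_a)\pi_{S_a}(x_a)\ \prod_{\text{copies}}(1+\kappa\,xx'x''), \tag{11}$$
where $x,x',x''$ are the three terminals of a copy. A sign vector $g$ acts by $(x_a,S_a)\mapsto(g_ax_a,g_aS_a)$. This action preserves the first product, and it preserves the factors of every check that $g$ satisfies.

*Step 2: the hidden state.* Fix a check $\{a,a',a''\}$, and replace $r$ by 1 in its three cells. This changes probabilities by a factor of at most 27. Summing out the $3t$ terminals of the check now leaves the factor $(1+\kappa\rho^3S_aS_{a'}S_{a''})^t$.

By linear independence, some $g$ violates this check and no other. Its action exchanges violation and satisfaction of the check, and preserves all remaining factors. So under Equation (11), the check is violated with probability at most
$$27\Big(\frac{1-\kappa\rho^3}{1+\kappa\rho^3}\Big)^t\le27e^{-ct}.$$
If all checks hold, define $\omega$ by $S=\chi_\omega$. Otherwise draw $\omega$ uniformly. The action of each character preserves Equation (11), so $\omega$ is exactly uniform.

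Let $\hat S_a$ be the average of the probes in cell $a$, divided by $\rho$. Replacing $r$ by 1 in that cell shows that $\mathbb E(\hat S_a-S_a)^2\le3/(\rho^2t)$. Define
$$W_\nu(x)=\frac1m\sum_{a\in\mathcal A}\chi_\nu(a)\hat S_a,\qquad\nu\in\mathbb F_2^\ell.$$
Let $\mathbf 1_\omega$ be the indicator vector of $\omega$. Parseval's identity gives $\|W\|\le1/\rho$ for every $x$, and also
$$\zeta^2:=\mathbb E\|W-\mathbf 1_\omega\|^2=\frac1m\Big(1+\sum_a\mathbb E\big(\hat S_a-\chi_\omega(a)\big)^2\Big)\le C\Big(\frac1m+\frac1t+me^{-ct}\Big)\le\frac{C\delta^2}{C_0}.$$

*Step 3: the labels.* Use two classes, labelled $\pm1$. For $\sigma\in\{\pm1\}^m$, put $f_\sigma=\langle\sigma,W\rangle$ and define
$$Q^\sigma(x,y)\propto F(x)e^{yf_\sigma(x)},\qquad P^\sigma(x,y)=F(x)Q^\sigma(y|x).$$
The function $f_\sigma$ is linear in the probes, with coefficients of size at most $1/(\rho t)\le1$. The probes have no field in $F$, so $Q^\sigma\in\mathcal Q$. Moreover
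$$KL(P^\sigma\|Q^\sigma)=\log F(\cosh f_\sigma)-F(\log\cosh f_\sigma).$$

Draw $\sigma$ uniformly, independently of $(x,\omega)$. Then $\mathbb E(f_\sigma-\sigma_\omega)^2=\zeta^2$. The bound on $\|W\|$ also gives $\mathbb Ee^{2|f_\sigma|}\le2e^{2/\rho^2}$. By the mean value theorem and the Cauchy–Schwarz inequality,
$$\mathbb E\cosh f_\sigma\le\cosh1+C\zeta,\qquad\mathbb E\log\cosh f_\sigma\ge\log\cosh1-\zeta.$$
Jensen's inequality now gives $\mathbb E_\sigma KL(P^\sigma\|Q^\sigma)\le C\zeta$. Hence all but a fraction $C\zeta/\delta$ of the $P^\sigma$ have $D^\star\le\delta$.

*Step 4: the error.* All the $P^\sigma$ have marginal $F$. The data therefore carry at most $N_L\log2$ nats about $\sigma$. The coordinates of $\sigma$ are independent, so their separate mutual informations with the data sum to at most this amount. Pinsker's inequality gives
$$\frac1m\sum_\nu\mathbb E\big|\mathbb E[\sigma_\nu|\text{data}]\big|\le\sqrt{2N_L/m}.$$

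We may assume that the learner's classifier $\hat\phi$ takes values $\pm1$. For a fresh pair $(X,\omega)$, the last bound gives $\mathbb E[\hat\phi(X)\sigma_\omega]\le\sqrt{2N_L/m}$. The excess error, averaged over $\sigma$ and the data, is therefore
$$\tfrac12\mathbb E\big[|\tanh f_\sigma|-\hat\phi\tanh f_\sigma\big]\ge\tfrac12\tanh(1)\big(1-\sqrt{2N_L/m}\big)-\zeta.$$
Discarding the $\sigma$ with $D^\star>\delta$ loses at most $C\zeta/\delta$. We have $\frac12\tanh1>0.38$. By Equation (10) and the bound on $\zeta$, the result exceeds $1/3$ for large $C_0$. ■

In this construction the learner may be told the graph and all the couplings. The classes differ only in their fields.

### 5.3 Summary

Fix a sufficiently small target excess error $\varepsilon$, fix $0<\delta\le c\varepsilon^4$, and let $d$ grow. The table in Section 1 now follows.

- Without unlabelled data, $O(d\log d)$ labels suffice, by applying Theorem 3 to the first net in the proof of Theorem 7 with $N_L$ in place of $N_U$. Theorem 8 with $N_U=1$ shows that $\Omega(d)$ are needed.
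- With a correct model and a known marginal, $\Theta(\log d)$ labels are necessary and sufficient for every $\beta$, by Theorems 7 and 8.
- Below the threshold, the same two theorems give $\Theta(\log d)$ labels under misspecification $\delta$. Only $O(d\log d)$ unlabelled samples are required.
- Above the threshold, Theorem 13 shows that $\Omega(d/\log^Cd)$ labels are needed under misspecification $\delta$, however many unlabelled samples are available.

## 6. Conclusions

For sparse Ising classifiers, the worst case reliability of semi-supervised learning is decided by the strength of dependence within each class. Below the uniqueness threshold, an exponential saving in labels survives misspecification, at a cost of order $\delta^{1/4}$ in error rate. Above it, an arbitrarily small fixed misspecification removes all but a polylogarithmic factor of the saving.

Three limitations remain. Our estimator is not shown to be computationally efficient. Its guarantees concern Hellinger distance and error rate, and do not bound the KL divergence of the fitted model. Finally, the critical case $(\Delta-1)\tanh\beta=1$ is left open.
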